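# Boosting without Target Labels: Convergence of the True Target Risk and the Exact Limit of Weak Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsupervised *Domain Adaptation* (DA), a boosting algorithm cannot see its mistakes on the target data. The main theorem of Habrard, Peyrache and Sebban on their algorithm SLDAB therefore concerns an empirical pseudo-margin loss, and leaves the true target risk open. In this article, we introduce RWDAB (Random-Walk Domain Adaptation Boosting), which drives the true risk to zero without any target label. It requires the proportion of the two classes, and weak hypotheses whose balanced error on the reweighted target data is at most $(1-\theta)/2$. The divergence between the domains may remain large at every iteration. We then determine the exact minimax error of boosting without labels, for every guarantee that bounds the covariance between a weak hypothesis and the label from below by a 2-Lipschitz function of the class proportion. RWDAB attains this value in the limit. Finally, we show that no booster, whatever its form, needs fewer calls to the weak learner, up to a constant factor.

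**Keywords:** Boosting; Domain Adaptation; Unlabeled Data; Minimax Error

## 1. Introduction

Boosting turns slightly informative classifiers into an accurate one by concentrating on the examples that are still misclassified. This presupposes that the labels are known. In unsupervised *domain adaptation* (DA), the labeled data come from a *source* distribution, while the classifier is evaluated on a *target* distribution from which only unlabeled points are available. It is thus unclear whether a weak ability to adapt can be amplified at all.

Habrard et al. (2016) addressed this question with SLDAB. Their main result (Theorem 5) states that, when weak DA hypotheses are combined, an empirical loss on the target sample tends to zero. This loss is built from pseudo-labels and does not involve the true ones. In their Section 9, they explain that they can control neither the true target margins nor the true target risk.

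In this paper, we obtain convergence for these true quantities. Our contributions are the following.

1. **Convergence of the true error.** If the weak hypotheses have balanced target error at most $(1-\theta)/2$ and the class proportion is known, the error of our randomized classifier on the hidden labels is at most $\frac12e^{-\theta^2R/18}$ after $R$ rounds (Theorem 1). The guarantee extends to the target distribution, and to a majority vote with large true margins (Theorems 4 and 5).
2. **The exact limit of weak adaptation.** For a general family of weak guarantees, we give a closed formula for the smallest error reachable without target labels (Theorem 2). In particular, we identify the guarantees in this family that can be boosted to zero error.
3. **The cost of the missing labels.** Reaching error $\epsilon$ takes $\Theta(\theta^{-3}\ln^2(1/\epsilon))$ calls to the weak learner (Corollary 1 and Theorem 3). The lower bound is information-theoretic: it allows any reweighting and any way of combining the answers.

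Both our algorithm and our weak assumption differ from those of SLDAB. We drop its margin condition, and we add a link with the target labels. Section 3 shows that some such link is unavoidable. Section 7 shows that ours holds whenever the edge on the source exceeds a class-wise divergence.

Section 2 reviews earlier work and Section 3 explains the idea of the method. Sections 4 and 5 present the definitions and the algorithm, which is analyzed in Section 6. Section 7 is devoted to the divergence and Section 8 to generalization. We conclude in Section 9.

## 2. Related Work in Domain Adaptation

### 2.1. Theoretical Results in DA

The classical bounds of Ben-David et al. (2010) and Mansour et al. (2009), and their margin version in Zhang et al. (2019), have the form
$$\epsilon_{\mathcal T}(h)\le \epsilon_{\mathcal S}(h)+\mathrm{div}(\mathcal S,\mathcal T)+\lambda^\star, \tag{1}$$
where $\lambda^\star$ is the error of the best joint hypothesis. Recently, Stavropoulos (2026) removed the first term by training a multiaccurate predictor. The other two terms remain, so these results certify a small risk only when the shift is small.

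We work under a different premise. A bound such as (1) only has to beat random guessing, but it has to do so on each reweighting of the target that the booster produces. The divergence then disappears from the final error.

### 2.2. Algorithmic Contributions

**Self-labeling.** Unlabeled data are known to improve a weak predictor under structural assumptions. Examples are conditionally independent views in Blum & Mitchell (1998), expansion in Wei et al. (2021), and mixture models in Frei et al. (2022). Our weak hypotheses are close to the *weakly useful* predictors of Blum and Mitchell. However, we assume no geometric structure, and the errors of different hypotheses may be arbitrarily dependent.

**Branching programs.** The closest technique is the martingale boosting of Long & Servedio (2005, 2007, 2008), which follows Mansour & McAllester (2002). We borrow from it the random walk of the examples, the recentring of the hypotheses and the freezing of extreme levels. Its basic form uses no label, but it requires hypotheses that beat random guessing *on each class separately*. Long and Servedio obtain this property from a weaker one by using labeled examples, a step that is unavailable here. Klivans et al. (2026) apply martingale boosting under distribution shift. They boost a distinguisher between the two domains, whose labels are known, and their classifier may abstain.

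**Limits of boosting.** With labels, $O(\theta^{-2}\ln(1/\epsilon))$ calls suffice (Freund 1995). Under label noise, Kalai & Servedio (2005) show that the noise rate is a barrier for black-box boosting, and Theorem 2 exhibits a barrier in the same spirit. The energy argument of Lemma 3 adapts an idea that Paterson et al. (2009) introduced for the overhang problem.

## 3. Intuition behind RWDAB

We first observe that the weak DA assumption of SLDAB cannot control the true error. Let the source sample consist of $(1,1)$, labeled $+1$, and $(-1,-1)$, labeled $-1$. Let the target sample consist of $(1,-1)$ and $(-1,1)$. Under any weights, $h(x)=x_1$ makes no source error and has $|h|=1$ on the target. Its outputs are balanced and equally distributed on the two samples, so the divergence of SLDAB is zero. Now $x_1$ and $x_2$ both fit the source and are opposite on the target. Every classifier therefore has target error at least $1/2$ for one of these two labelings.

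Suppose then that each weak hypothesis is positively correlated with the hidden label. We let every target point walk on the integers. At each level, a hypothesis is learned on the points found there, and it biases their next step. After subtracting its mean, which needs no label, we know exactly how much mass moves up. We do not know the class proportion at any level, and the step may well push one of the classes in the wrong direction.

To overcome this, we compare the process with a *reference walk*, driven by independent votes that are each correct with probability $(1+\eta)/2$. We force the total mass of each level to be that of the reference walk. The class proportion at a given level may then be very different in the two processes. Nevertheless, the positive mass *below any threshold* never exceeds its reference value. Dependent hypotheses, which the booster never evaluates, thus perform at least as well as independent voters.

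## 4. Definitions and Notations

Let $S$ be a labeled source sample and $T$ a target sample of $m$ points of $X$. Each $x\in T$ has a hidden label $y(x)\in\{-1,+1\}$, and $\hat\pi$ is the proportion of positive points in $T$. We set $\mathrm{sgn}(0)=+1$ and $[z]_+=\max(z,0)$.

A *weak learner* receives a distribution $D$ over $T$ and returns a hypothesis $h:X\to[-1,1]$. It may use $S$ and the previous calls in any way. We write $u_D=D(y=+1)$. When $0<u_D<1$, the *balanced error* of $h$ is
$$\mathrm{berr}_D(h)=\frac12\sum_{\sigma=\pm1}\mathbb E_D\Big[\frac{1-\sigma h(x)}2\,\Big|\,y=\sigma\Big].$$
Expanding the covariance gives
$$\mathrm{Cov}_D(y,h)=4u_D(1-u_D)\,\big(1-2\,\mathrm{berr}_D(h)\big). \tag{2}$$

**Definition 1 (Weak DA hypothesis).** Let $0<\theta\le1$ and $0\le a<b\le1$. A hypothesis $h$ has *edge $\theta$ on $[a,b]$* for $D$ if
$$\mathrm{Cov}_D(y,h)\ \ge\ 4\theta v(1-v)-4|u_D-v|\qquad\text{for all }v\in[a,b]. \tag{3}$$

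Since $v\mapsto\theta v(1-v)$ is 1-Lipschitz, the most demanding $v$ is the one closest to $u_D$. There are thus two cases.

1. If $u_D\in[a,b]$, then (3) means $\mathrm{berr}_D(h)\le(1-\theta)/2$. It is void if $u_D\in\{0,1\}$.
2. Outside $[a,b]$, the requirement fades. The weak learner may fail on very unbalanced distributions.

The basic case is $[a,b]=[0,1]$. In general, let $\ell(u)=\min(u,1-u)$ and define
$$\mathcal E(a,b,\pi)=\frac{(b-\pi)\,\ell(a)+(\pi-a)\,\ell(b)}{b-a},\qquad \mathcal E(\pi,\pi,\pi)=\ell(\pi). \tag{4}$$
Note that $\mathcal E(a,1-a,\pi)=a$, and in particular $\mathcal E(0,1,\pi)=0$.

For $F:X\to[-1,1]$, let
$$\hat L(F)=\frac1m\sum_{x\in T}\frac{1-y(x)F(x)}2 .$$
This is the error on the hidden labels of the classifier that predicts $+1$ with probability $(1+F(x))/2$. By Markov's inequality, for $\gamma<1$, the proportion of points with true margin $yF\le\gamma$ is at most $2\hat L(F)/(1-\gamma)$. In particular, $\mathrm{sgn}F$ has error at most $2\hat L(F)$.

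**Definition 2 (Label-free booster).** A *label-free booster* is any randomized procedure that receives $T$, $\hat\pi$ and the guarantee of the weak learner. It adaptively submits distributions over $T$, observes the answers, and outputs a labeling of $T$. It has no other information on the labels.

## 5. RWDAB Algorithm

The algorithm receives an estimate $\pi\in(0,1)$ of $\hat\pi$. For $j\in\mathbb Z$, define
$$\eta=\frac\theta3,\qquad r=\frac{1+\eta}{1-\eta},\qquad u_j=\frac{\pi r^j}{\pi r^j+1-\pi},\qquad \rho_j=\frac12+\eta\Big(u_j-\frac12\Big).$$
In the reference walk, $u_j$ is the probability that a point at level $j$ is positive, and $\rho_j$ is the probability that it moves up. A level $j$ is *open* if $a<u_j<b$, and *closed* otherwise.

---

**Algorithm 1: RWDAB**

**Input:** $T$, a weak learner, parameters $\theta,a,b,\pi$, a number of rounds $R$, a threshold $\tau\ge0$.

**Initialization:** every $x\in X$ is at level $0$.

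**For** $t=0$ **to** $R-1$:

1. Let $w_t(x,j)$ be the probability that $x$ is at level $j$ after $t$ rounds, and let $M_t(j)=\frac1m\sum_{x\in T}w_t(x,j)$. Call $j$ *active* if it is open and $M_t(j)>0$.
2. For each active $j$, set $D_{t,j}(x)=w_t(x,j)/(mM_t(j))$. If $M_t(j)\ge\tau$, let $h_{t,j}$ be the answer of the weak learner to $D_{t,j}$. Otherwise let $h_{t,j}=0$.
3. A point $x$ at an active level $j$ moves to $j+1$ with probability
$$q_{t,j}(x)=\rho_j+\tfrac16\big(h_{t,j}(x)-\mathbb E_{D_{t,j}}[h_{t,j}]\big),$$
and to $j-1$ otherwise. Points at closed levels do not move.

**Output:** $F_R(x)=\sum_jw_R(x,j)\,\mathrm{sgn}(u_j-\frac12)$.

---

Since $\rho_j\in[\frac13,\frac23]$, we have $q_{t,j}(x)\in[0,1]$ for every $x\in X$. The probabilities $w_t$ are computed by dynamic programming, so the algorithm is deterministic. It takes $O(mR^2)$ arithmetic operations besides learning and evaluating the hypotheses.

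There are at most $R(R+1)/2$ calls, and those of a same round can run in parallel. The threshold $\tau$ may be set to $0$. When it is positive, every submitted distribution satisfies $D(x)\le1/(\tau m)$, so the weak learner is never asked to adapt to a handful of points.

## 6. Theoretical Analysis

We first study the reference walk and then compare the true labels with it. This yields the convergence of the true error. The last three subsections establish optimality.

### 6.1. Error of the Reference Walk

The definitions of $u_j$ and $\rho_j$ give
$$\begin{aligned}\rho_ju_{j+1}&=\tfrac{1+\eta}2u_j,&\rho_j(1-u_{j+1})&=\tfrac{1-\eta}2(1-u_j),\\(1-\rho_j)u_{j-1}&=\tfrac{1-\eta}2u_j,&(1-\rho_j)(1-u_{j-1})&=\tfrac{1+\eta}2(1-u_j).\end{aligned} \tag{5}$$
We deduce that
$$\rho_ju_{j+1}+(1-\rho_j)u_{j-1}=u_j,\qquad(1-\rho_j)(u_j-u_{j-1})=\eta u_j(1-u_j). \tag{6}$$

**Lemma 1.** The masses $M_t(j)$ depend neither on $T$ nor on the weak hypotheses, and
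$$\sum_jM_R(j)\,\ell(u_j)\le\mathcal E(a,b,\pi)+\tfrac12e^{-\theta^2R/18}.$$

*Proof.* The mean of $q_{t,j}$ under $D_{t,j}$ is $\rho_j$. Hence $M_t$ is the law of the Markov chain $J_t$ that starts at $0$, moves up with probability $\rho_j$ and down otherwise, and stops at closed levels.

Let $s_j=\sqrt{u_j(1-u_j)}$. By (5), $\rho_js_{j+1}+(1-\rho_j)s_{j-1}=\sqrt{1-\eta^2}\,s_j$. By induction,
$$\mathbb E\big[s_{J_R}\mathbf 1\{J_R\text{ open}\}\big]\le\tfrac12(1-\eta^2)^{R/2}\le\tfrac12e^{-\theta^2R/18}.$$

The affine function $c(u)=\mathcal E(a,b,u)$ agrees with the concave function $\ell$ at $a$ and $b$. Therefore $\ell\le c$ outside $(a,b)$. Inside $(a,b)$, we have $c\ge0$ and $\ell(u)\le\sqrt{u(1-u)}$. Thus $\ell(u_j)\le c(u_j)+s_j\mathbf 1\{j\text{ open}\}$ for every $j$. Finally, $u_{J_t}$ is a martingale by (6), so $\mathbb E[c(u_{J_R})]=c(\pi)$. □

### 6.2. Convergence of the True Target Error

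Let $P_t(j)=\frac1m\sum_{x:\,y(x)=+1}w_t(x,j)$ be the positive mass at level $j$. We define its excess over the reference walk, and the cumulated excess, by
$$\nu_t(j)=P_t(j)-u_jM_t(j),\qquad\Delta_t(j)=\sum_{i\le j}\nu_t(i).$$
The key step is a discrete maximum principle for $\Delta_t$.

**Lemma 2.** If every answer of the weak learner has edge $\theta$ on $[a,b]$, then for all $t$ and $j$,
$$\Delta_t(j)\le[\hat\pi-\pi]_++t\eta\tau/4,\qquad\text{and}\qquad\sum_i\nu_t(i)=\hat\pi-\pi .$$

*Proof.* Both claims hold for $t=0$, since $\nu_0$ equals $\hat\pi-\pi$ at level $0$ and vanishes elsewhere.

Let $k$ be active in round $t$. Write $M=M_t(k)$, $D=D_{t,k}$, $h=h_{t,k}$ and $u=u_D$, so that $\nu_t(k)=M(u-u_k)$. The total mass sent from $k$ to $k-1$ is $M(1-\rho_k)$. The positive mass sent there is
$$M\,\mathbb E_D\big[\mathbf 1\{y=+1\}(1-q_{t,k})\big]=M\Big((1-\rho_k)u-\tfrac1{12}\mathrm{Cov}_D(y,h)\Big).$$
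Subtracting $u_{k-1}M(1-\rho_k)$ and using (6), we find that this move increases $\nu(k-1)$ by
$$e_k=M\Big((1-\rho_k)(u-u_k)+\eta u_k(1-u_k)-\tfrac1{12}\mathrm{Cov}_D(y,h)\Big).$$

If the weak learner was called, we apply (3) with $v=u_k$ and get
$$e_k\le M\Big((1-\rho_k)(u-u_k)+\tfrac13|u-u_k|\Big)\le[\nu_t(k)]_+ .$$
The last inequality uses $\frac13\le1-\rho_k\le\frac23$. If it was not called, then $h=0$ and $M<\tau$, so $e_k\le[\nu_t(k)]_++\eta\tau/4$.

The moves out of level $k$ remove $\nu_t(k)$ from that level. By the first identity of (6), they add $\nu_t(k)-e_k$ to level $k+1$. They therefore preserve $\sum_i\nu(i)$ and modify only $\Delta(k-1)$ and $\Delta(k)$.

A point at an open level has moved in every previous round, so all active levels have the parity of $t$. The pairs $\{k-1,k\}$ are thus disjoint for distinct active levels, and
$$\Delta_{t+1}(k-1)=\Delta_{t+1}(k)=\Delta_t(k-1)+e_k\le\max\{\Delta_t(k-1),\Delta_t(k)\}+\eta\tau/4 .$$
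All other values of $\Delta$ are unchanged, which completes the induction. □

**Theorem 1.** If every answer of the weak learner has edge $\theta$ on $[a,b]$, then
$$\hat L(F_R)\ \le\ \mathcal E(a,b,\pi)+\tfrac12e^{-\theta^2R/18}+|\hat\pi-\pi|+\tfrac16\theta\tau R. \tag{7}$$
In particular, if $[a,b]=[0,1]$, $\pi=\hat\pi$ and $\tau=0$, then $\mathrm{sgn}F_R$ misclassifies at most a proportion $e^{-\theta^2R/18}$ of $T$.

*Proof.* Let $j_0$ be the largest level with $u_{j_0}<1/2$. Then
$$\begin{aligned}\hat L(F_R)&=\sum_{j\le j_0}P_R(j)+\sum_{j>j_0}\big(M_R(j)-P_R(j)\big)\\&=\sum_jM_R(j)\,\ell(u_j)+2\Delta_R(j_0)-(\hat\pi-\pi).\end{aligned}$$
We conclude with Lemmas 1 and 2 and the identity $2[z]_+-z=|z|$. □

**Corollary 1.** Let $0<\epsilon\le1/2$ and $\pi=\hat\pi$. Suppose that the answers have edge $\theta$ on $[\epsilon/6,1-\epsilon/6]$. Then RWDAB yields a deterministic classifier with error at most $\epsilon$ on $T$ after $O(\theta^{-3}\ln^2(1/\epsilon))$ calls.

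*Proof.* Take $R=\lceil18\theta^{-2}\ln(3/\epsilon)\rceil$ and $\tau=\epsilon/(\theta R)$. Then (7) gives $\hat L(F_R)\le\epsilon/2$. The log-odds of consecutive levels differ by $\ln r\ge2\eta$, so at most $1+3\theta^{-1}\ln(6/\epsilon)$ levels are open. □

The term $|\hat\pi-\pi|$ in (7) cannot be improved. Indeed, order $T$ and let the positive points form a final segment. The hypothesis $h(x)=D(\{x'<x\})-D(\{x'>x\})$ has mean $1-u_D$ on the positive class and $-u_D$ on the negative one. It has edge $1/2$ on $[0,1]$, yet it does not depend on where the segment starts. The proportions $\pi-s$ and $\pi+s$ are thus indistinguishable, and any output has expected error at least $s$ for one of them.

### 6.3. A Construction of Hard Weak Learners

Our lower bounds share the following construction. We take $m_0$ points and draw their labels independently. We let $m_0\to\infty$, while the number of calls $N$ and all other parameters are fixed. An event is *negligible* if its probability is $\exp(-\Omega(m_0^{1/3}))$.

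The weak learner makes public some labels and some independent noisy signals about individual labels. It selects them using only public information and fresh randomness, and its answers are computed from what is public. Given the public information, which includes the coins of the booster, the labels therefore remain independent.

Let $p(x)$ be the conditional probability that $x$ is positive. We call $x$ *hidden* if $0<p(x)<1$. Hidden points will always satisfy $p_*\le p(x)\le1-p_*$ for a constant $p_*>0$.

On a query $D$, the learner first discloses the labels of the $k=\lceil m_0^{2/3}\rceil$ heaviest hidden points, or of all of them if fewer remain. Let $W$ be the weight of the points still hidden. If $W=0$, it answers with the true labels on the support of $D$, and $+1$ elsewhere. Otherwise, let $w$ be the smallest weight among the $k$ disclosed points. Hoeffding's inequality gives two facts.

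**(F1)** Outside a negligible event, each class has weight at least $kwp_*/2$ among these $k$ points.

**(F2)** Let $c>0$ be a constant, and let $V_x\in[-2,2]$ be conditionally independent variables indexed by the hidden points. Outside a negligible event, $\sum_xD(x)V_x$ is within $c(W+kw)$ of its conditional mean. Indeed, $\sum_xD(x)^2\le wW$ and $(W+kw)^2\ge4kwW$, so the failure probability is at most $2e^{-c^2k/2}$.

It remains to fix the class proportion. Let $n_+$ be the most likely number of positive labels. Before the game, we add points with public labels, so that the proportion takes a prescribed value when this number equals $n_+$. The booster is always given this prescribed value. We analyze the game with independent labels, and then condition on there being $n_+$ positive ones. This event has probability at least $1/(m_0+1)$, so negligible events remain negligible.

Finally, any answer that violates the guarantee is replaced by $y$ itself. We will check that this is a negligible event. The learner is then always valid, and its coins and the labels can be fixed by averaging.

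As a first application, we explain why Definition 1 uses the balanced error.

**Proposition 1.** Let $0<\zeta<1$ and $N\ge1$. For every label-free booster making $N$ calls, there are a sample with $\hat\pi=1/2$ and a weak learner, with ordinary error at most $\zeta$ on every query, on which the booster has expected error at least $\zeta/5$.

*Proof.* Start with $p(x)=\zeta/2$, and balance the classes with at most $m_0$ public points. The learner answers $y$ on the public points and $-1$ on the hidden ones. By (F2), its error is at most $\frac\zeta2W+\frac\zeta2(W+kw)\le\zeta$. At the end, $m_0-o(m_0)$ points are hidden, and each is independently misclassified with probability at least $\zeta/2$. Outside a negligible event, the error is thus at least $\zeta/4-o(1)$. □

### 6.4. The Exact Limit of Weak Domain Adaptation

We now consider general guarantees. A weak learner has *profile* $\kappa:[0,1]\to\mathbb R$ if all its answers satisfy $\mathrm{Cov}_D(y,h)\ge\kappa(u_D)$. For a rational $\pi\in(0,1)$, let $V_N(\kappa,\pi)$ be the minimax expected error of label-free boosters making at most $N$ calls. The worst case is taken over all finite samples with $\hat\pi=\pi$ and all weak learners with profile $\kappa$.

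**Theorem 2.** Let $\kappa$ be 2-Lipschitz, with $\kappa(0)\le0$ and $\kappa(1)\le0$. Define
$$a=\max\{u\le\pi:\kappa(u)\le0\},\qquad b=\min\{u\ge\pi:\kappa(u)\le0\}.$$
Then
$$\lim_{N\to\infty}V_N(\kappa,\pi)=\mathcal E(a,b,\pi).$$
In particular, the error can be driven to zero if and only if $\kappa>0$ on $(0,1)$.

*Proof.* The limit exists because $V_N$ is nonincreasing.

*Upper bound.* If $a=b$, a constant classifier has error $\ell(\pi)$. Otherwise, take a small $\zeta>0$. Let $\kappa_0\in(0,1]$ be the minimum of $\kappa$ on $I=[a+\zeta/2,b-\zeta/2]$, and let $\theta=\zeta\kappa_0$.

We claim that, for each answer $h$, the hypothesis $\zeta h$ has edge $\theta$ on $[a+\zeta,b-\zeta]$. If $u_D\in I$, then $\mathrm{Cov}_D(y,\zeta h)\ge\theta$, which implies (3). If $u_D\notin I$, the right-hand side of (3) is at most $\theta-2\zeta\le-\zeta$, while $\mathrm{Cov}_D(y,\zeta h)\ge-\zeta$.

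Theorem 1 with $\tau=0$ now gives $\lim_NV_N\le\mathcal E(a+\zeta,b-\zeta,\pi)$. We let $\zeta\to0$.

*Lower bound.* We may assume $\mathcal E(a,b,\pi)>0$. Then the set $Z=\{0,a,b,1\}$ meets $(0,1)$, and we let $p_*$ be the minimum of $\ell$ on $Z\cap(0,1)$.

Give the value $p(x)=a$ to a proportion $(b-\pi)/(b-a)$ of the points, up to rounding, and the value $b$ to the others. If $a=b$, all points get the value $\pi$. By Hoeffding's inequality, $n_+=\pi m_0+o(m_0)$, so $o(m_0)$ public points suffice to make $\hat\pi=\pi$.

Fix $\zeta\in(0,1)$. On a query $D$, after disclosing the $k$ heaviest points, let $\bar u=\mathbb E_D[p(x)]$ and let $d_0$ be the distance from $\bar u$ to $Z$. The learner then discloses each hidden point independently with probability $\zeta$. It answers $h(x)=y(x)$ on the points so disclosed, and $h(x)=\mathrm{sgn}(p(x)-\bar u)$ on all others.

We check that this answer is valid. Let $\Sigma=\mathbb E_D[(\mathbf 1\{y=+1\}-\bar u)h]$. Since $\kappa\le0$ on $Z$, we have
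$$\mathrm{Cov}_D(y,h)\ge2\Sigma-2|u_D-\bar u|,\qquad\kappa(u_D)\le2d_0+2|u_D-\bar u|.$$
It is thus enough to prove that
$$\Sigma\ge d_0+2|u_D-\bar u|. \tag{8}$$

We compute the conditional mean of each term of $\Sigma$ before the random disclosure.

- A public point contributes $|p-\bar u|\ge d_0$. The gaps of $Z$ have length at most $1-p_*$, so $d_0\le(1-p_*)/2$. Hence, for one of the two classes, the contribution is at least $1/2\ge d_0+p_*/2$.
- A hidden point contributes $|p-\bar u|+2\zeta\min\{p(1-\bar u),\bar u(1-p)\}$. If $\ell(\bar u)\ge p_*/4$, this is at least $d_0+\zeta p_*^2/2$. Otherwise, $d_0<p_*/4$ and $|p-\bar u|>3p_*/4$, so the same bound holds.

With (F1), the conditional mean of $\Sigma$ is at least $d_0+c(W+kw)$, where $c=\zeta p_*^2/4$. The conditional mean of $u_D$ is $\bar u$. Applying (F2) with constant $c/3$ to $\Sigma$ and to $u_D$ proves (8) outside a negligible event.

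After $N$ calls, a proportion at least $(1-\zeta)^N-o(1)$ of each initially hidden group is still hidden, again outside a negligible event. Each such point is independently misclassified with probability at least $\ell(p(x))$. By Hoeffding's inequality, the error is at least $(1-\zeta)^N\mathcal E(a,b,\pi)-o(1)$ outside a negligible event. Letting $m_0\to\infty$ and then $\zeta\to0$ gives $V_N\ge\mathcal E(a,b,\pi)$ for every $N$. □

With labels, a booster can balance each of its queries, so $\kappa(1/2)>0$ is already enough to reach zero error. Without labels, the weak learner must be useful at every class proportion, and (4) measures exactly what is lost otherwise.

### 6.5. Optimal Number of Calls

We need a lemma on moving mass. Consider nonnegative masses $v_1,\dots,v_{n-1}$. *Splitting* site $j$ empties it and sends half of its mass to each neighbor. Mass sent to $0$ or $n$ is lost.

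**Lemma 3.** Let $n\ge5$ and $B\ge1$ be integers. Starting from equal masses, any sequence of at most $Bn^3/32$ splits preserves at least a proportion $12^{-B}$ of the total mass.

*Proof.* Define $\psi$ by $\psi_0=\psi_n=0$ and $2\psi_j-\psi_{j-1}-\psi_{j+1}=v_j$. The sequence $\psi$ is concave, and the total mass is $\psi_1+\psi_{n-1}$. Splitting $j$ replaces $\psi_j$ by the mean of its two neighbors, an operation that is linear and order-preserving.

Start from $v_j=2$, that is, from $\phi_j=j(n-j)$, and let $A=\sum_j\phi_j=(n^3-n)/6$. The energy $\sum_j(\psi_{j+1}-\psi_j)^2$ initially equals $\sum_j\phi_jv_j=2A$. A split that lowers $\psi_j$ by $z$ lowers the energy by $2z^2$. The squares of the successive drops thus sum to at most $A$.

By the Cauchy–Schwarz inequality, at most $A/4$ splits lower $\sum_j\psi_j$ by at most $A/2$. After them, $\max_j\psi_j\ge A/(2(n-1))\ge n^2/12$. By concavity,
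$$\psi_j\ge\frac{\min(j,n-j)}n\cdot\frac{n^2}{12}\ge\frac{\phi_j}{12}.$$

For $n\ge5$ we have $\lfloor A/4\rfloor\ge n^3/32$, so the whole sequence can be cut into $B$ blocks of at most $A/4$ splits. Linearity and monotonicity give $\psi\ge12^{-B}\phi$ at the end. □

**Theorem 3.** Let $\theta\le1/200$, $n=\lfloor1/(40\theta)\rfloor$, and let $B\ge1$ be an integer. For every label-free booster making at most $B^2n^3/32$ calls, there are a sample with $\hat\pi=1/2$ and a weak learner such that:

1. each answer takes values in $\{-1,+1\}$ and has error at most $(1-\theta)/2$ on each class of positive weight;
2. with probability at least $0.99$, the booster has error at least $192^{-B}$.

Consequently, reaching error $\epsilon<1/192$ requires $\Omega(\theta^{-3}\ln^2(1/\epsilon))$ calls.

These answers have edge $\theta$ on $[0,1]$, so Corollary 1 is optimal.

*Proof.* Let $\omega=1/(10n)$ and $p_*=2^{-B-1}$. For $1\le i\le B$, let $\delta_i=2^{-i-1}/n$. The $i$-th *window* consists of the values $(n+j)\delta_i$ with $1\le j\le n-1$. All these values lie in $(p_*,1/2)$, and the ratio of any two of them, larger over smaller, is at least $1+5\omega$.

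Initially, $p(x)$ takes each value on the same number of points. We balance the classes with at most $m_0$ public points.

*At most one value is critical.* On a query $D$, after disclosing the $k$ heaviest points, let $W_p$ be the weight of the hidden points of value $p$. Define
$$\alpha_p=\frac{pW_p}{\sum_{p'}p'W_{p'}},\qquad\beta_p=\frac{(1-p)W_p}{\sum_{p'}(1-p')W_{p'}}.$$
Call $p$ *critical* if $|\alpha_p-\beta_p|<\omega(\alpha_p+\beta_p)$. The ratio $\alpha_p/\beta_p$ is proportional to $p/(1-p)$. The odds of two critical values would thus be in a ratio smaller than $\big(\frac{1+\omega}{1-\omega}\big)^2\le1+5\omega$, which is impossible.

*The answer.* If $x$ is hidden and its value $p$ is not critical, set $s(x)=\mathrm{sgn}(\alpha_p-\beta_p)$. This reveals nothing. If $p$ is critical and belongs to window $i$, the learner publishes an independent signal $s(x)\in\{-1,+1\}$ with
$$\mathbb E[s\mid y=+1]=\frac{\delta_i}p,\qquad\mathbb E[s\mid y=-1]=-\frac{\delta_i}{1-p}.$$
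This signal is marginally uniform, and by Bayes' rule it changes $p$ into $p+s(x)\delta_i$. Points whose value leaves its window are disclosed after the answer.

Let $s_+=\sum_p\alpha_p\mathbb E[s\mid p,y=+1]$ and $s_-=\sum_p\beta_p\mathbb E[s\mid p,y=-1]$. A noncritical value contributes $|\alpha_p-\beta_p|\ge\omega(\alpha_p+\beta_p)$ to $s_+-s_-$. The critical value contributes at least $5\omega\alpha_p\ge\omega(\alpha_p+\beta_p)$. Hence $s_+-s_-\ge2\omega$.

On public points, the learner answers $h=y$. On hidden points, it independently draws $h(x)\in\{-1,+1\}$ with mean $\frac12\big(s(x)-\frac{s_++s_-}2\big)$.

*Validity.* For each class $\sigma$, the mean of $\sigma h$ on the hidden points of that class, with weights $\alpha$ or $\beta$, is $(s_+-s_-)/4\ge\omega/2\ge2\theta$. With (F1), the sum
$$\sum_{x\in T}D(x)\,\mathbf 1\{y(x)=\sigma\}\,(\sigma h(x)-\theta)$$
has conditional mean at least $\theta p_*W+(1-\theta)kwp_*/2\ge\theta p_*(W+kw)$. By (F2), it is nonnegative outside a negligible event. This is the first claim.

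*The remaining error.* In each window, count the hidden points of each value. Outside a negligible event, a call acts on these counts as at most one split, up to an $\ell_1$ error $O(m_0^{2/3})$ due to the disclosures and to binomial fluctuations. Splits do not expand $\ell_1$ distances, so the accumulated error is $o(m_0)$.

Some window undergoes at most $Bn^3/32$ splits. By Lemma 3, it retains at least $(1-o(1))12^{-B}m_0/B$ hidden points. Each is independently misclassified with probability at least $p_*$. Since $|T|\le2m_0$, the error is, outside a negligible event, at least
$$\frac{p_*12^{-B}}{4B}=\frac{24^{-B}}{8B}\ge192^{-B}.$$
For the last statement, take the largest $B$ such that $192^{-B}>\epsilon$. □

## 7. Measure of Divergence

We now relate Definition 1 to the source data. Following Habrard et al. (2016), we use the *perturbed variation* of Harel & Mannor (2012) on the outputs of a hypothesis. For two laws on $\mathbb R$ and a radius $s\ge0$, $PV_s$ is the minimum of $\Pr(|U-U'|>s)$ over their couplings $(U,U')$.

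The example of Section 3 shows that the outputs have to be compared class by class. Let $D$ be a query, and let $D^S$ be any reweighting of $S$ chosen by the weak learner. Assume that both give positive weight to each class. Let $Q^S_\sigma$ and $Q^T_\sigma$ be the laws of $h(x)$ given $y=\sigma$ under $D^S$ and $D$, and define
$$g(h)=\frac s2+\frac12\sum_{\sigma=\pm1}PV_s(Q^S_\sigma,Q^T_\sigma).$$

**Proposition 2.** If $\mathrm{berr}_{D^S}(h)+g(h)\le(1-\theta)/2$, then $h$ has edge $\theta$ on $[0,1]$ for $D$.

*Proof.* An optimal coupling shows that the means of $Q^S_\sigma$ and $Q^T_\sigma$ differ by at most $s+2PV_s(Q^S_\sigma,Q^T_\sigma)$. Hence $\mathrm{berr}_D(h)\le\mathrm{berr}_{D^S}(h)+g(h)$, and (2) gives the result. □

Suppose for instance that every weak hypothesis has balanced source error $0.10$ and divergence $0.39$. An additive bound only certifies an error of $0.49$ for each of them, whereas the error of RWDAB tends to zero. Like $\lambda^\star$ in (1), the quantity $g(h)$ depends on the hidden labels. It appears in the assumption, and the algorithm never computes it.

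## 8. Discussion about Generalization Guarantees

Assume now that $T$ and its labels are drawn i.i.d. from $\mathcal T$, and let $\pi_{\mathcal T}=\Pr_{\mathcal T}(y=+1)$. The weak hypotheses belong to a fixed class $\mathcal H$. Let $d\ge1$ be the VC dimension of the sets $\{x:h(x)\ge z\}$, for $h\in\mathcal H$ and $z\in\mathbb R$, and assume $m\ge d$.

**Theorem 4.** Fix the parameters of RWDAB, and let $N$ be the number of active pairs $(t,j)$. With probability at least $1-\delta$ over the sample, every run in which the answers have edge $\theta$ on $[a,b]$ satisfies
$$\mathbb E_{\mathcal T}\Big[\frac{1-yF_R(x)}2\Big]\le\mathcal E(a,b,\pi)+\tfrac12e^{-\theta^2R/18}+|\pi_{\mathcal T}-\pi|+\tfrac16\theta\tau R+\sqrt{\frac{2Nd\ln(em/d)}m}+\sqrt{\frac{2\ln(4/\delta)}m}.$$

*Proof.* By Lemma 1, the active pairs do not depend on the data. Realize the walk with independent uniform variables $U_t\in[0,1]$, a point moving up when $U_t\le q_{t,j}(x)$. For fixed values of these variables, each move tests a set $\{h\ge z\}$. By Sauer's lemma, the resulting classifiers belong to a fixed class with growth function $\Pi(m)\le(em/d)^{dN}$.

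With probability $1-\delta/2$, the risk of every member of such a class exceeds its empirical error by at most $\sqrt{2\ln\Pi(m)/m}+\sqrt{\ln(2/\delta)/(2m)}$ (Mohri et al. 2018, Chapter 3). We average over the $U_t$ and apply Theorem 1. Finally, Hoeffding's inequality gives $|\hat\pi-\pi_{\mathcal T}|\le\sqrt{\ln(4/\delta)/(2m)}$ with probability $1-\delta/2$. □

Habrard et al. (2016) sought a margin bound for a vote, with a complexity term independent of the number of iterations. The obstacle was the proportion of true margin violations in their Equation (18). We can now control this term, by running smooth boosting (Servedio 2003, Barak et al. 2009) on the labels predicted by RWDAB.

**Theorem 5.** Let $\mathcal H$ be $\{-1,+1\}$-valued and contain the two constants, and let $0<\epsilon\le1/2$. Suppose that the answers have edge $\theta$ on $[a,b]\supseteq[\frac13,\frac23]$, and that the right-hand side of (7) is at most $\theta\epsilon/64$. Then $O(\theta^{-2}\ln(1/\epsilon))$ further calls, still without target labels, produce a vote $f=\frac1K\sum_{i=1}^Kh_i$ such that $yf(x)\le\theta/8$ on at most a proportion $2\epsilon$ of $T$. Moreover, with probability at least $1-\delta$ over the sample, every such vote satisfies
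$$\Pr_{\mathcal T}\big(yf(x)\le0\big)\le2\epsilon+O\Big(\sqrt{\frac d{\theta^2m}}+\sqrt{\frac{\ln(1/\delta)}m}\Big).$$

*Proof.* Let $\tilde y=\mathrm{sgn}F_R$, which differs from $y$ on at most a proportion $\theta\epsilon/32$ of $T$. Let $\mathcal P$ be the set of distributions with $D(x)\le1/(\epsilon m)$. Every $D\in\mathcal P$ satisfies $D(\tilde y\ne y)\le\theta/32$.

For each $D\in\mathcal P$, we can find $h\in\mathcal H$ with $\mathbb E_D[\tilde yh]\ge\theta/4$. If $|\mathbb E_D\tilde y|\ge\theta/4$, we take a constant. Otherwise $|\mathbb E_Dy|\le5\theta/16<1/3$, so $u_D\in[\frac13,\frac23]$. The answer of the weak learner then satisfies
$$\mathbb E_D[\tilde yh]\ge\mathrm{Cov}_D(y,h)-|\mathbb E_Dy|-\frac\theta{16}\ge\frac{8\theta}9-\frac{6\theta}{16}\ge\frac\theta4 .$$

Let $\beta=\theta/16$, and let $\mathrm{KL}(D)$ be the relative entropy of $D$ with respect to the uniform distribution. At step $i$, choose $D_i\in\mathcal P$ minimizing $\beta\sum_{i'<i}\mathbb E_D[\tilde yh_{i'}]+\mathrm{KL}(D)$, and obtain $h_i$ as above. The regret bound for the regularized leader (Shalev-Shwartz 2012, Theorem 2.11) gives, for every $D\in\mathcal P$,
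$$\frac\theta4\le\frac1K\sum_{i=1}^K\mathbb E_{D_i}[\tilde yh_i]\le\mathbb E_D[\tilde yf]+\frac{\mathrm{KL}(D)}{\beta K}+\beta .$$

Take $K=\lfloor256\theta^{-2}\ln(1/\epsilon)\rfloor+1$. Suppose that $\tilde yf\le\theta/8$ on at least $\epsilon m$ points. The uniform distribution on these points belongs to $\mathcal P$ and has $\mathrm{KL}\le\ln(1/\epsilon)$. The right-hand side is then smaller than $\theta/4$, a contradiction. Adding the points where $\tilde y\ne y$ proves the first claim.

The second claim follows by taking $\gamma=\theta/8$ in the margin bound of Koltchinskii & Panchenko (2002), see also Mohri et al. (2018, Chapter 7). For a fixed $\gamma>0$, with probability $1-\delta$, the risk of every convex combination of elements of $\mathcal H$ is at most its empirical proportion of margins $\le\gamma$, plus $O\big(\gamma^{-1}\sqrt{d/m}+\sqrt{\ln(1/\delta)/m}\big)$. □

In the basic case, with edge $\theta$ on $[0,1]$ and $\pi=\pi_{\mathcal T}$, a true target risk $O(\epsilon)$ is thus reached from $O\big((d+\ln(1/\delta))/(\theta\epsilon)^2\big)$ unlabeled target points.

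## 9. Conclusion

We have shown that weak domain adaptation can be amplified without any target label. Where the analysis of SLDAB controls an empirical pseudo-margin loss, that of RWDAB controls the true margins and the true target risk. It rests on a maximum principle that compares the hidden labels with a walk driven by independent votes. The limiting error is exactly minimax for every 2-Lipschitz profile, and the number of calls needed to label the target sample is optimal up to a constant factor.

Our study is theoretical, and the weak learner is treated as an oracle. Designing learners that satisfy Definition 1 for concrete families of shifts is a natural next step. It also remains to handle an unknown edge, to find the exact limit for steeper profiles, and to determine the optimal number of unlabeled points.
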